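# On the efficiency of the functional final prediction error criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the predictor of Aue, Dubart Norinho and Hörmann, which fits a vector autoregression of order $p$ to $d$ functional principal component scores. Their error bound treats the components and the coefficients as known. Here both are estimated, and $(p,d)$ is chosen by their functional final prediction error criterion. It is shown that the excess mean squared error on an independent copy of the series is asymptotically equivalent, in probability, to that of the best candidate pair. If the candidate range is wide enough, it is also equivalent to $\min_{p,d}\{b(p,d)+\sigma^2pd/n\}$, where $b$ is the population truncation error and $\sigma^2$ the innovation variance. The results hold for centered causal functional autoregressions of finite or infinite order for which no finite number of components gives the optimal predictor. They require a moment condition of order $q\ge4$, second-order dependence conditions and regular eigenvalue decay. The operators need not be compact, eigenvalues may be repeated, and $pd$ may grow like $n^a$ for any $a<1-2/q$.

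## 1 Introduction

A long record of a continuously monitored quantity, cut into days or years, yields a sequence of curves $Y_k$. The classical model for forecasting such a sequence is the functional autoregression, FAR (Bosq, 2000). Aue, Dubart Norinho and Hörmann (2015), henceforth ADH, proposed to project the curves on $d$ functional principal components (FPCs), to fit a VAR($p$) model to the scores, and to map the forecast back to a curve. Their Theorem 3.2 states that, for a causal FAR($p$) process with Hilbert–Schmidt operators $\Psi_j$,

$$E\|Y_{n+1}-\hat Y_{n+1}\|^2\le\sigma^2+\gamma_d,\qquad \gamma_d=\Big(1+\Big[\sum_{j=1}^p\psi_{j;d}\Big]^2\Big)\sum_{\ell>d}\lambda_\ell. \tag{1.1}$$

Here $\sigma^2$ is the innovation variance, $(\lambda_\ell,v_\ell)$ are the eigenpairs of the covariance operator, and $\psi_{j;d}^2=\sum_{\ell>d}\|\Psi_jv_\ell\|^2$.

The bound (1.1) concerns the population predictor. It contains no estimation error and gives no guidance on $p$ and $d$. To choose them, ADH introduced the functional final prediction error criterion, fFPE, modeled on Akaike (1969). It is motivated by an expansion in which $(p,d)$ is fixed, the components are known and the scores follow a VAR model exactly. Three questions remain.

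1. What replaces (1.1) when the predictor is estimated and $p,d$ grow with $n$?
2. What is the cost of extracting the components from the same curves?
3. Does fFPE find a pair that predicts as well as the best one?

Later work gives partial answers. Klepsch, Klüppelberg and Wei (2017) extended the population bound to functional ARMA processes, and Klepsch and Klüppelberg (2017) treated linear processes. Hörmann and Kidziński (2015) and Seo (2024) proved consistency of estimated FPC predictors. For FAR(1) processes with a regular Hilbert–Schmidt operator, Mas and Roche (2026) showed that a suitably tuned ridge estimator is minimax up to constant factors. Otto and Salish (2022) gave criteria that recover a finite order and dimension. For independent trials in fixed dimension, Araki (2026) showed that estimating the basis contributes to the leading bias of the training loss, so the second question cannot be dismissed.

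For scalar series the third question was answered by Shibata (1980), whose result was extended by Ing and Wei (2005) and Jirak and Köstenberger (2024). These papers use $o(\sqrt n)$ observed regressors. No corresponding theorem for fFPE appears to be available.

Theorem 3.1 below answers the three questions, under the moment, dependence and eigenvalue conditions of Section 3.2 and provided that no finite $d$ gives the optimal predictor. The excess error is measured on an independent copy of the series. For the fFPE choice it is asymptotically equivalent, in probability, to that of the best candidate. For a wide enough candidate range its leading term is found exactly, and estimating the components does not contribute to that term.

The proof follows Shibata's plan of showing that criterion and loss differ, to first order, by a quantity common to all models. The new difficulty is that the models are random. Without eigenvalue gaps, the $d$th empirical principal subspace need not be close to its population version. It is instead enclosed, approximately, between two population subspaces of nearly equal dimension. The perturbation step uses the operator equation of Davis and Kahan (1970) and a relative normalization in the spirit of Wahl (2018) and Jirak and Wahl (2020).

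Section 2 describes the procedure, Section 3 states the results and Section 4 concludes. Proofs are collected in Appendix A.

## 2 Methodology

Let $(Y_k\colon k\in\mathbb Z)$ be centered and stationary in $H=L^2([0,1])$, with $E\|Y_0\|^2<\infty$. Its covariance operator $C$ is assumed injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenfunctions $v_\ell$. Let $\Pi_d$ be the projection onto the span of $v_1,\dots,v_d$. Operator and Hilbert–Schmidt norms are written $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$, and $(y\otimes z)u=\langle z,u\rangle y$.

For an integer $K_n<n$, the candidates are $\mathcal M_n=\{(p,d)\colon p,d\ge1,\ pd\le K_n\}$. The data are $Y_{1-K_n},\dots,Y_n$. As in Shibata (1980), the first $K_n$ observations serve as initial values, so that all candidates are fitted to the same responses. Ties are resolved in any measurable way.

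> **Algorithm 1 (the ADH predictor with fFPE selection)**
>
> 1. Compute the ordered eigenpairs $(\hat\lambda_\ell,\hat v_\ell)$ of $\hat C=n^{-1}\sum_{k=1}^nY_k\otimes Y_k$.
> 2. For $(p,d)\in\mathcal M_n$, regress the vectors $(\langle Y_k,\hat v_\ell\rangle)_{\ell\le d}$, $1\le k\le n$, on their first $p$ lags by least squares. Let $\hat\Sigma_{p,d}$ be the average outer product of the residuals. The curve forecast is the combination of $\hat v_1,\dots,\hat v_d$ with the predicted scores as weights.
> 3. Choose $(\hat p,\hat d)\in\mathcal M_n$ to minimize
> $$\mathrm{fFPE}(p,d)=\frac{n+pd}{n-pd}\operatorname{tr}\hat\Sigma_{p,d}+\sum_{\ell>d}\hat\lambda_\ell .$$

As in Section 3.4 of ADH, the fitted rule is evaluated on an independent copy $(Y_k')$ of the process. Its excess error is

$$L_n(p,d)=E\big[\|Y'_{n+1}-\hat Y'_{n+1}(p,d)\|^2\mid\text{data}\big]-\sigma^2 .$$

For the ergodic processes considered below, $\sigma^2+L_n(p,d)$ is also the long-run average squared error of the rule, kept fixed, along the continuation of the observed series.

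## 3 Predicting functional autoregressions of arbitrary order

**Assumption AR.** The $\varepsilon_k$ are i.i.d. and centered, with covariance operator $\Sigma$ and $\sigma^2=E\|\varepsilon_0\|^2\in(0,\infty)$. In mean square,

$$Y_k=\varepsilon_k+\sum_{j\ge1}\Psi_jY_{k-j}=\varepsilon_k+\sum_{j\ge1}A_j\varepsilon_{k-j},$$

where the $A_j$ are bounded operators and $\sum_j\|\Psi_j\|_{\mathcal L}<\infty$.

The optimal predictor of $Y_k$ is then $m_k=Y_k-\varepsilon_k$. Spectral densities are normalized so that their average over $[-\pi,\pi]$ is the covariance. The spectral density operator of $(Y_k)$ is denoted by $F(\omega)$. Bounds on spectral densities are meant almost everywhere.

### 3.1 The population error

The best linear predictor based on $p$ lags and $d$ population components has error $\sigma^2+b(p,d)$, where

$$b(p,d)=\min_{G_1,\dots,G_p}E\Big\|m_0-\sum_{j=1}^p\Pi_dG_j\Pi_dY_{-j}\Big\|^2 .$$

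The next lemma is an elementary refinement of the argument of ADH.

**Lemma 3.1.** *Let Assumption AR hold and put $\mu_\ell=\lambda_\ell-\langle\Sigma v_\ell,v_\ell\rangle$. Then*

$$0\le b(p,d)-\sum_{\ell>d}\mu_\ell\le\Big[\sum_{j\le p}\Big(\sum_{\ell>d}\lambda_\ell\|\Psi_jv_\ell\|^2\Big)^{1/2}+(\operatorname{tr}C)^{1/2}\sum_{j>p}\|\Psi_j\|_{\mathcal L}\Big]^2 .$$

Thus $b(p,d)\to0$ as $p,d\to\infty$. In the setting of (1.1) the inner sum is at most $\lambda_{d+1}\psi_{j;d}^2$, so that $b(p,d)\le\gamma_d$.

### 3.2 The error of the data-driven predictor

**Assumption REG.** There are $q\ge4$ and $\kappa\ge1$ such that the following hold for all $p,d\ge1$.

- **(M)** $E|\langle\varepsilon_0,u\rangle|^q\le\kappa\,(E\langle\varepsilon_0,u\rangle^2)^{q/2}$ for all $u\in H$.
- **(E)** $\sum_{\ell>d}\lambda_\ell\le\kappa d\lambda_d$, and $\limsup_{\ell}\lambda_{\lceil\rho\ell\rceil}/\lambda_\ell<1$ for every $\rho>1$.
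- **(D1)** The spectral density of every series $\sum_{j=1}^p\langle u_j,Y_{k-j}\rangle$, $u_j\in H$, is at most $\kappa p$ times its variance.
- **(D2)** The covariance matrix of $(\langle Y_{-j},v_\ell\rangle\colon1\le j\le p,\ \ell\le d)$ has no eigenvalue below $\lambda_d/\kappa$.
- **(D3)** $E\|\sum_{j>p}\Psi_jY_{-j}\|^2\le\kappa\,b(p,d)$.
- **(I)** $\inf_{j\ge1}b(j,d)>0$.

Gaussian innovations satisfy (M) for every $q$. Condition (E) holds for exponentially decaying eigenvalues, $\lambda_\ell\asymp e^{-c\ell}$, and for regularly varying ones of index below $-1$. It permits repeated eigenvalues, but not clusters whose length is proportional to their index.

Conditions (D1)–(D3) replace the scalar requirement of a spectral density bounded above and below. They are verified for two classes of models in Section 3.3. Lower bounds related to (D2) appear in Klepsch and Klüppelberg (2017) and Paparoditis (2018). Condition (I) is the counterpart of Shibata's assumption of infinite order. By Lemma 3.1 it holds whenever the covariance operator of $m_0$ has infinite rank.

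Define

$$R_n(p,d)=b(p,d)+\frac{\sigma^2pd}{n},\qquad R_n^*=\min_{p,d\ge1}R_n(p,d).$$

**Theorem 3.1.** *Let Assumptions AR and REG hold. Suppose that $K_n\to\infty$ and $K_n=O(n^a)$ for some $a<1-2/q$. Then*

$$\frac{L_n(\hat p,\hat d)}{\min_{(p,d)\in\mathcal M_n}L_n(p,d)}\stackrel{P}{\longrightarrow}1 \tag{3.1}$$

*and*

$$(1-o_P(1))\,R_n^*\le L_n(\hat p,\hat d)\le(1+o_P(1))\min_{pd\le K_n/2}R_n(p,d). \tag{3.2}$$

*If in addition $R_n^*=o(K_n/n)$, then $L_n(\hat p,\hat d)/R_n^*\to1$ in probability.*

The proof is given in Sections A.1–A.4. By (3.1), no rule that selects from $\mathcal M_n$ improves on fFPE to first order, even if it knows the law of the process. The next corollary contains the sample version of (1.1).

**Corollary 3.1.** *Under the conditions of Theorem 3.1, let $(Y_k)$ be an FAR($p_0$) process.*

*(a) If the $\Psi_j$ are Hilbert–Schmidt, then*

$$L_n(\hat p,\hat d)\le(1+o_P(1))\min_{d\le K_n/(2p_0)}\Big\{\gamma_d+\frac{\sigma^2p_0d}{n}\Big\}.$$

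*(b) If $\lambda_\ell=O(\ell^{-\alpha})$, $\alpha>1$, and $K_n=\lfloor n^a\rfloor$ with $1/\alpha<a<1-2/q$, then $L_n(\hat p,\hat d)/R_n^*\to1$ in probability and $R_n^*=O(n^{-1+1/\alpha})$.*

Both parts follow from Theorem 3.1 and Lemma 3.1. In (b) the lemma gives $b(p_0,d)=O(d^{1-\alpha})$, and one takes $d\asymp n^{1/\alpha}$.

### 3.3 Examples

**Lemma 3.2.** *Let Assumption AR hold.*

*(a) If $c_1C\le F(\omega)\le c_2C$ for constants $c_1,c_2>0$, then (D1)–(D3) hold. This is the case if $\Psi_j\Sigma^{1/2}=\Sigma^{1/2}\Theta_j$, where $\sum_j\|\Theta_j\|_{\mathcal L}<\infty$ and $\Theta(z)=I-\sum_j\Theta_jz^j$ is invertible for $|z|\le1$.*

*(b) Let $Y_k=\Psi Y_{k-1}+\varepsilon_k$ with standard Brownian motions $\varepsilon_k$. If $\Psi$ is an integral operator with continuously differentiable kernel, infinite rank and spectral radius below one, then Assumption REG holds for every $q\ge4$.*

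For an explicit constant, take $Y_k=\phi Y_{k-1}+\varepsilon_k$ with $0<|\phi|<1$ and standard Brownian innovations. The operator $\phi I$ is not compact, so (1.1) does not apply. Here $\sigma^2=1/2$, $\lambda_\ell\sim(1-\phi^2)^{-1}(\pi\ell)^{-2}$ and $b(p,d)=\phi^2\sum_{\ell>d}\lambda_\ell$. Together with Lemma 3.2(a), this shows that Assumption REG holds for every $q$. For $K_n=\lfloor n^a\rfloor$ with $1/2<a<1$, Theorem 3.1 gives

$$\sqrt n\,L_n(\hat p,\hat d)\stackrel{P}{\longrightarrow}\frac{|\phi|}{\pi}\sqrt{\frac{2}{1-\phi^2}} .$$

The optimal dimension is of order $\sqrt n$. Even this simple model therefore needs more than the classical range of $o(\sqrt n)$ regressors.

## 4 Conclusions

Under Assumptions AR and REG, the fFPE criterion is asymptotically efficient. For a wide enough candidate range, the population bound (1.1) is replaced by the exact leading term of the excess error of the estimated predictor.

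This requires more assumptions than (1.1) does. The mean is taken as known, and the error is conditional on the training sample. Optimality refers to the predictors of Algorithm 1 and is not a minimax statement. The unconditional error in predicting $Y_{n+1}$ from the same realization is not treated here.

## Appendix A. Theoretical considerations

In Sections A.1–A.4 the conditions of Theorem 3.1 are in force. Constants $c$ may change from line to line but do not depend on $n$, $p$ or $d$.

For jointly stationary processes $f,g$ with values in a common Hilbert space, put

$$(f,g)_2=E\langle f_0,g_0\rangle,\qquad(f,g)_n=\frac1n\sum_{k=1}^n\langle f_k,g_k\rangle,\qquad D(f,g)=(f,g)_n-(f,g)_2 .$$

The associated seminorms are $\|\cdot\|_2$ and $\|\cdot\|_n$. Also put $Z(g)=(\varepsilon,g)_n$ and, for processes in possibly different spaces, $D^\otimes(f,g)=n^{-1}\sum_{k=1}^nf_k\otimes g_k-E[f_0\otimes g_0]$.

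Let $\Gamma$ be the covariance operator of $X_k=(Y_{k-1},\dots,Y_{k-p})\in H^p$. Let $\mathcal F_p$ be the space of Hilbert–Schmidt operators $G=(G_1,\dots,G_p)\colon H^p\to H$, each written as the process $g_k=GX_k$. If $G$ depends on the data, it is held fixed when $(\cdot,\cdot)_2$ is computed. For a projection $P$, let $S_p(P)$ consist of those $g\in\mathcal F_p$ with $G_j=PG_jP$ for all $j$. Write $S_{p,d}=S_p(\Pi_d)$ and $\hat S_{p,d}=S_p(\hat\Pi_d)$, where $\hat\Pi_d$ projects onto the span of $\hat v_1,\dots,\hat v_d$.

Let $m_{p,d}$ be the $(\cdot,\cdot)_2$-projection of $m$ onto $S_{p,d}$, so that $b(p,d)=\|m-m_{p,d}\|_2^2$. The fit $\hat m$ of Algorithm 1 minimizes $\|Y-g\|_n$ over $\hat S_{p,d}$, and $L_n=\|m-\hat m\|_2^2$. Moreover,

$$\|Y-\hat m\|_n^2=\operatorname{tr}\hat\Sigma_{p,d}+\sum_{\ell>d}\hat\lambda_\ell,\qquad\mathrm{fFPE}=\|Y-\hat m\|_n^2+\frac{2pd}{n-pd}\operatorname{tr}\hat\Sigma_{p,d}. \tag{A.1}$$

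Define

$$N_d(g)^2=\|g\|_2^2+\lambda_d\|G\|_{\mathcal S}^2,\qquad x_k=(\Gamma+\lambda_dI)^{-1/2}X_k .$$

The covariance operator $T$ of $x_k$ satisfies $T\le I$. Each $g\in\mathcal F_p$ has the form $g_k=Bx_k$ with $\|B\|_{\mathcal S}=N_d(g)$. Hence, for $g,h\in\mathcal F_p$,

$$|D(g,h)|\le\|D^\otimes(x,x)\|_{\mathcal L}N_d(g)N_d(h),\qquad|D(f,g)|\le\|D^\otimes(f,x)\|_{\mathcal S}N_d(g). \tag{A.2}$$

Splitting vectors into real and imaginary parts, (D1) shows that the spectral density $F_X$ of $(X_k)$ is at most $2\kappa p\Gamma$. The case $p=1$ and Parseval's identity give

$$F(\omega)\le2\kappa C,\qquad\Gamma\le2\kappa\operatorname{diag}(C,\dots,C). \tag{A.3}$$

### A.1 Moment bounds

Call $f$ *linear* if $f_k=\sum_sf_{k,s}$ in mean square, where $f_{k,s}=B_{k-s}\varepsilon_s$ with bounded nonrandom $B_j$ that vanish for $j<0$. Let $\Lambda(f)$ be the essential supremum of the trace of its spectral density. It bounds $\|f\|_2^2$ and the operator norm of every matrix $(E\langle f_k,f_l\rangle)_{k,l}$.

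By (M), the Marcinkiewicz–Zygmund inequality and Minkowski's inequality over coordinates, every mean-square convergent series $\xi=\sum_sB_s\varepsilon_s$ in a Hilbert space satisfies

$$(E\|\xi\|^q)^{1/q}\le c\,(E\|\xi\|^2)^{1/2}. \tag{A.4}$$

Such series thus converge in $L^q$, which justifies the expansions below.

**Lemma A.1.** *For linear $f$ and $g$, $E\|D^\otimes(f,g)\|_{\mathcal S}^2\le c\,\|f\|_2^2\Lambda(g)/n$. If they take values in the same space and $g_k=GX_k$ with bounded nonrandom $G$, then $E\,D(f,g)^2\le c\,(p/n)\|f\|_2^2\|g\|_2^2$.*

*Proof.* With $U_{st}=\sum_{k=1}^nf_{k,s}\otimes g_{k,t}$,

$$nD^\otimes(f,g)=\sum_{s\ne t}U_{st}+\sum_s(U_{ss}-EU_{ss}).$$

Consider the nonnegative definite $n\times n$ matrices $\mathsf F_s=(E\langle f_{k,s},f_{l,s}\rangle)$ and $\mathsf G_t=(E\langle g_{k,t},g_{l,t}\rangle)$. For $s\ne t$ one has $E\|U_{st}\|_{\mathcal S}^2=\operatorname{tr}(\mathsf F_s\mathsf G_t)$, and terms with different sets $\{s,t\}$ are orthogonal. The first sum therefore has second moment at most $2\sum_{s,t}\operatorname{tr}(\mathsf F_s\mathsf G_t)\le2n\|f\|_2^2\Lambda(g)$.

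The terms of the second sum are independent. By (A.4), $E\|U_{ss}\|_{\mathcal S}^2\le ca_s^2$, where $a_s=\sum_{k=1}^n(E\|f_{k,s}\|^2E\|g_{k,s}\|^2)^{1/2}$. The Cauchy–Schwarz inequality gives $a_s\le\|f\|_2\|g\|_2$ and $\sum_sa_s\le n\|f\|_2\|g\|_2$. This proves the first claim.

For the second, apply the first to the $i$th coordinates of $f$ and $g$, use (D1), and sum over $i$ with the Minkowski and Cauchy–Schwarz inequalities. ∎

The next proof uses Theorem I of Tropp (2016). If $U=\sum_sU_s$ is a sum of independent centered $n_1\times n_2$ matrices, then

$$(E\|U\|_{\mathcal L}^2)^{1/2}\le\sqrt{c_0v}+c_0\big(E\max_s\|U_s\|_{\mathcal L}^2\big)^{1/2}, \tag{A.5}$$

where $v=\max(\|EUU^*\|_{\mathcal L},\|EU^*U\|_{\mathcal L})$ and $c_0=4(1+2\lceil\log(n_1+n_2)\rceil)$.

**Lemma A.2.** *(i) $\Lambda(x)\le cpd$ for all $p,d$. (ii) If $n\ge2$ and $M:=n^{2/q}pd\le n$, then $E\|D^\otimes(x,x)\|_{\mathcal L}\le c(\log n)^2\sqrt{M/n}$.*

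*Proof.* (i) The spectral density of $x$ is at most $2\kappa pT\le2\kappa pI$. The nonzero eigenvalues of $F_X(\omega)$ are $p$ times those of $F(\omega)$. By (A.3), the $\ell$th eigenvalue of the spectral density of $x$ is thus at most $2\kappa p\min(1,\lambda_\ell/\lambda_d)$. Sum over $\ell$ and use (E).

(ii) *Reduction to finite dimension.* Put $\tau(d)=\sum_{\ell>d}\lambda_\ell$. By (E), $\tau(2d)\le2\kappa d\lambda_{2d}\le2\kappa(\tau(d)-\tau(2d))$. Hence $\tau(2^id)\le\beta^i\kappa d\lambda_d$ with $\beta=2\kappa/(1+2\kappa)$. By (A.3), the eigenvalues of $T$ with index above $2^ipd$ sum to at most $2\kappa^2\beta^ipd$. This is below $n^{-2}$ for some $i\le c\log n$. Discarding these coordinates changes $D^\otimes(x,x)$ by at most $cn^{-1/2}$ in expected norm. So $x$ may be assumed to have dimension at most $n^c$, and $c_0\le c\log n$ in (A.5).

Let $\mathbf X=\sum_s\xi_s$, where $\xi_s$ is the matrix with rows $x_{1,s},\dots,x_{n,s}$. The numbers $E\|\xi_s\|_{\mathcal S}^2$ are at most $\operatorname{tr}T\le cpd$ and sum to $n\operatorname{tr}T$. So (A.4) gives

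$$\big(E\max_s\|\xi_s\|_{\mathcal S}^4\big)^{1/2}\le\Big(\sum_sE\|\xi_s\|_{\mathcal S}^q\Big)^{2/q}\le cM .$$

Since $E\mathbf X^*\mathbf X=nT$ and $\|E\mathbf X\mathbf X^*\|_{\mathcal L}\le\Lambda(x)$, (A.5) yields $E\|\mathbf X\|_{\mathcal L}^2\le cn\log^2n$. Now write

$$nD^\otimes(x,x)=\sum_s(\xi_s^*\xi_s-E\xi_s^*\xi_s)+\sum_{s\ne t}\xi_s^*\xi_t .$$

*The first sum.* For unit vectors $u$, (A.4) gives $\sum_sE[\|\xi_s\|_{\mathcal S}^2\|\xi_su\|^2]\le cpd\sum_sE\|\xi_su\|^2\le cnpd$. Hence $v\le cnpd$, and (A.5) bounds the expected norm by $c\sqrt{nM}\log n$.

*The second sum.* Its expected norm is at most $4E\|\mathbf X^*\mathbf X'\|_{\mathcal L}$, where $\mathbf X'=\sum_t\xi_t'$ is an independent copy of $\mathbf X$. This is the decoupling argument used by Rudelson and Vershynin (2013). Indeed, the sum is four times the average of $\sum_{s\in A,\,t\notin A}\xi_s^*\xi_t$ over a uniformly random index set $A$. For fixed $A$, replacing $\xi_t$ by $\xi'_t$ preserves the law and gives a conditional expectation of $\mathbf X^*\mathbf X'$.

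Let $J=\sup_\omega\|\sum_{k=1}^nx_k'e^{ik\omega}\|^2$ and condition on $\mathbf X'$. For unit vectors $u$, the spectral representation of $(\langle x_k,u\rangle)$ gives $E\|\sum_k\langle x_k,u\rangle x'_k\|^2\le J\langle Tu,u\rangle\le J$. Also $\|\mathbf X'^*E[\mathbf X\mathbf X^*]\mathbf X'\|_{\mathcal L}\le cpd\|\mathbf X'\|_{\mathcal L}^2$. Applying (A.5) to $\sum_s\xi_s^*\mathbf X'$ and then averaging over $\mathbf X'$ gives

$$E\|\mathbf X^*\mathbf X'\|_{\mathcal L}\le c\log n\,\big(M\,E\|\mathbf X'\|_{\mathcal L}^2+EJ\big)^{1/2}.$$

By Bernstein's inequality for trigonometric polynomials, $J$ is at most four times the maximum over $\lceil2\pi n\rceil$ equispaced frequencies. At each frequency the mean is at most $n\Lambda(x)$. Thus (A.4) gives $EJ\le cn^{2/q}npd=cnM$, and the claim follows. ∎

**Lemma A.3.** *Let $y_k=GX_k$, with $G$ bounded and nonrandom, have covariance operator at most $I$, and let $\Lambda(y)\le c\nu$ with $\nu\le n$. Let $e_k=P\varepsilon_k$ for a nonrandom projection $P$, and put $\chi=n^{-1}\|\sum_{k=1}^ne_k\otimes y_k\|_{\mathcal S}^2$. Then*

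$$E\chi=\|e\|_2^2\|y\|_2^2,\qquad\operatorname{Var}\chi\le c(\nu+p\nu^2/n).$$

*Proof.* With $\zeta_k=\sum_{1\le i<k}\langle y_i,y_k\rangle e_i$,

$$\chi=\|e\|_2^2\|y\|_n^2+\frac1n\sum_k(\|e_k\|^2-\|e\|_2^2)\|y_k\|^2+\frac2n\sum_k\langle e_k,\zeta_k\rangle .$$

Both sums are martingales, which gives the mean. The first term has variance at most $cp\nu^2/n$ by Lemma A.1, and the second at most $c\nu^2/n$ by (A.4). It remains to show that $E\|\zeta_k\|^2\le cn\nu$.

Let $T_j$ be the covariance operator of $y_{j,0}$, so that $\sum_jT_j\le I$ and $\sum_j\operatorname{tr}T_j\le c\nu$. Split $\zeta_k=\sum_i\sum_{t<i}\sum_{s<k}\langle y_{i,t},y_{k,s}\rangle e_i$ into three parts.

*Terms with $s\notin\{i,t\}$.* Terms with different sets $\{i,t,s\}$ are orthogonal, and each set occurs at most three times. The second moment is at most $3\sigma^2\sum_{i,t,s}\operatorname{tr}(T_{i-t}T_{k-s})\le cn\nu$.

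*Terms with $s=i$.* These sum to $\sum_i\langle y_i,y_{k,i}\rangle e_i$. Since $y_i$ is independent of $\varepsilon_i$ and has covariance at most $I$, the second moment is at most $n\sum_iE[\|y_{k,i}\|^2\|e_i\|^2]\le cn\nu$.

*Terms with $s=t$.* These form the martingale $\sum_iw_ie_i$, where $w_i=\sum_{t<i}\langle y_{i,t},y_{k,t}\rangle$ has independent summands and mean $E\langle y_i,y_k\rangle$. Therefore

$$\sum_iEw_i^2\le\sum_i(E\langle y_i,y_k\rangle)^2+c\sum_{i,t}\operatorname{tr}T_{i-t}\operatorname{tr}T_{k-t}\le\Lambda(y)^2+c\nu^2\le cn\nu .\qquad∎$$

### A.2 The empirical principal subspaces

Fix $\theta\in(0,1/2]$. For given $d$, write $\lambda=\lambda_d$, $C_\lambda=C+\lambda I$ and $\hat C_\lambda=\hat C+\lambda I$. Put

$$\Delta_d=C_\lambda^{-1/2}(\hat C-C)C_\lambda^{-1/2},\qquad\delta=\|\Delta_d\|_{\mathcal L},$$

$$d'=\#\{\ell\colon\lambda_\ell\ge(1+\theta)\lambda\},\qquad d''=\#\{\ell\colon\lambda_\ell>(1-\theta)\lambda\},$$

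and $\Pi_0=0$. The following deterministic lemma says that the inclusions $S_{p,d'}\subset\hat S_{p,d}\subset S_{p,d''}$ hold approximately.

**Lemma A.4.** *There are $c,\delta_0>0$, depending only on $\theta$ and the process, such that the following holds whenever $\delta\le\delta_0$. Let $(P,Q)$ be $(\Pi_{d'},\hat\Pi_d)$ or $(\hat\Pi_d,\Pi_{d''})$. For $g\in S_p(P)$, let $g^Q\in S_p(Q)$ have coefficients $QG_jQ$. Then*

$$N_d(g)\le c\|g\|_2,\qquad N_d(g-g^Q)\le c\delta\|g\|_2. \tag{A.6}$$

*If $g$ is the $(\cdot,\cdot)_2$-projection of $m$ onto $S_p(P)$, then also*

$$N_d(g-g^Q)^2\le c\big(p\lambda\|\Delta_d\|_{\mathcal S}^2+\delta^2\|m-g\|_2^2\big). \tag{A.7}$$

*Proof.* Take $\delta_0\le\theta/4$. Since $(1-\delta)C_\lambda\le\hat C_\lambda\le(1+\delta)C_\lambda$, the min-max principle places $\hat\lambda_d+\lambda$ between $2(1-\delta)\lambda$ and $2(1+\delta)\lambda$. For both pairs it follows that

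$$\|(I-P)C_\lambda^{1/2}\|_{\mathcal L}+\|(I-Q)C_\lambda^{1/2}\|_{\mathcal L}\le c\sqrt\lambda. \tag{A.8}$$

The finite-rank operators $U_1=(I-\hat\Pi_d)\Pi_{d'}C_\lambda^{1/2}$ and $U_2=(I-\Pi_{d''})\hat\Pi_d\hat C_\lambda^{1/2}$ satisfy

$$U_1-[\hat C_\lambda(I-\hat\Pi_d)]\,U_1\,[\Pi_{d'}C_\lambda^{-1}]=-(I-\hat\Pi_d)C_\lambda^{1/2}\Delta_d\Pi_{d'},$$

$$U_2-[C_\lambda(I-\Pi_{d''})]\,U_2\,[\hat\Pi_d\hat C_\lambda^{-1}]=(I-\Pi_{d''})C_\lambda^{1/2}\Delta_dC_\lambda^{1/2}\hat C_\lambda^{-1/2}\hat\Pi_d .$$

The products of the operator norms of the bracketed factors are at most $2(1+\delta)/(2+\theta)$ and $(2-\theta)/(2-2\delta)$. Both are at most $1-\theta/5$. Use (A.8), $\|C_\lambda^{1/2}\hat C_\lambda^{-1/2}\|_{\mathcal L}^2\le2$ and $C_\lambda\ge\lambda I$. In both the operator and the Hilbert–Schmidt norm, this gives

$$\|(I-Q)PC_\lambda^{1/2}\|\le c\sqrt\lambda\,\|\Delta_d\|,\qquad\|(I-Q)P\|\le c\|\Delta_d\|. \tag{A.9}$$

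*Proof of (A.6).* Write $G_j-QG_jQ=(I-Q)PG_j+QG_jP(I-Q)$. By (A.3) and (A.8),

$$N_d(g-g^Q)\le N_d\big((I-Q)Pg\big)+c\,\iota(g),\qquad\iota(g)^2:=\lambda\sum_j\|G_jP(I-Q)\|_{\mathcal S}^2. \tag{A.10}$$

By (A.9), the right side is at most $c\delta N_d(g)$. Since $\lambda_{d''}\ge\lambda/2$, (D2) gives $N_d\le c\|\cdot\|_2$ on $S_{p,d''}\supset S_{p,d'}$. This settles the first pair. For the second,

$$N_d(g)\le c\|g^Q\|_2+c\delta N_d(g)\le c\|g\|_2+c\delta N_d(g),$$

and the last term is absorbed if $\delta_0$ is small.

*Proof of (A.7).* Let $\mathcal P$ be the projection onto $S_p(P)$, and let $C_f$ denote the covariance operator of $f_0$. The variable $\langle(\mathcal Pf)_0,u\rangle$ is an $L^2$-projection of $\langle f_0,Pu\rangle$, so $C_{\mathcal Pf}\le PC_fP$. Next, apply (A.6) to the processes $\langle g_k,u\rangle w$, with $w$ a unit vector in the range of $P$. This gives

$$\lambda GG^*\le c\,C_g\qquad\text{for all }g\in S_p(P). \tag{A.11}$$

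For $g=\mathcal Pm$, these facts, $C_m\le C$ and (A.9) yield

$$N_d\big((I-Q)Pg\big)^2\le c\operatorname{tr}\big[(I-Q)PCP(I-Q)\big]\le c\lambda\|\Delta_d\|_{\mathcal S}^2 .$$

To bound $\iota(\mathcal Pm)$, split $m=f^{(1)}+f^{(2)}+f^{(3)}$, where

$$f^{(1)}_k=\sum_{j\le p}\Psi_jPY_{k-j},\qquad f^{(2)}_k=\sum_{j\le p}\Psi_j(I-P)Y_{k-j},\qquad f^{(3)}_k=\sum_{j>p}\Psi_jY_{k-j}.$$

The coefficients of $\mathcal Pf^{(1)}$ are $P\Psi_jP$ and have operator norm at most $c$. By (A.8) and Minkowski's inequality, $C_{f^{(2)}}\le c\lambda I$. So (A.11) shows that the coefficients of $\mathcal Pf^{(2)}$ also have operator norm at most $c$. The Hilbert–Schmidt case of (A.9) now gives $\iota(\mathcal Pf^{(1)}+\mathcal Pf^{(2)})^2\le cp\lambda\|\Delta_d\|_{\mathcal S}^2$.

Finally, $\iota(\mathcal Pf^{(3)})\le c\delta\|f^{(3)}\|_2$ by (A.9) and (A.6). Since $\bigcup_\ell S_{p,\ell}$ is dense in $\mathcal F_p$, (D3) gives $\|f^{(3)}\|_2^2\le\kappa\inf_\ell b(p,\ell)\le\kappa\|m-\mathcal Pm\|_2^2$. Insert these bounds in (A.10). ∎

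### A.3 A uniform expansion of loss and criterion

Let $m^*$ be the $(\cdot,\cdot)_2$-projection of $m$ onto $\hat S_{p,d}$, and put

$$\hat b=\|m-m^*\|_2^2,\qquad V=\sigma^2pd/n,\qquad\hat R=\hat R(p,d)=\hat b+V .$$

**Lemma A.5.** *Let $d_n\to\infty$ be integers. There are random variables $W_n\to\sigma^2$ in probability, not depending on $(p,d)$, such that, uniformly over $(p,d)\in\mathcal M_n$ with $d\ge d_n$,*

$$L_n(p,d)=(1+o_P(1))\hat R,\qquad\mathrm{fFPE}(p,d)=W_n+(1+o_P(1))\hat R. \tag{A.12}$$

*With the same uniformity, for each fixed $\rho\in(1,2]$,*

$$(\rho^{-1}-o_P(1))\,R_n(p,\lfloor\rho d\rfloor)\le\hat R\le(\rho+o_P(1))\,R_n(p,\lceil d/\rho\rceil). \tag{A.13}$$

*Proof.* Fix $\rho$ and put $\eta=\rho^4-1$. Constants may depend on $\rho$. All $o_P$ and $O_P$ terms are uniform in $(p,d)$ and in the test elements $g,\tilde g$.

*Step 1: a grid of nonrandom models.* If $\rho^j\le p<\rho^{j+1}$ and $\rho^i\le d<\rho^{i+1}$, set

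$$p^-=\lceil\rho^j\rceil,\quad p^+=\lfloor\rho^{j+1}\rfloor,\quad d^-=\lceil\rho^{i-1}\rceil,\quad d^+=\lfloor\rho^{i+2}\rfloor .$$

By (E), applied with $\sqrt\rho$, one can fix $\theta$ such that, for all large $d$,

$$d^-\le\lceil d/\rho\rceil\le d'\le d''\le\lfloor\rho d\rfloor\le d^+ .$$

Also $p^-\le p\le p^+$, $p^+d^+\le(1+\eta)p^-d^-$ and $p^+d^+\le8K_n$. The set $\mathcal G_n$ of all resulting pairs $(p^-,d^-)$ and $(p^+,d^+)$ satisfies

$$|\mathcal G_n|=O(\log^2n),\qquad\sum_{(p,d)\in\mathcal G_n}\frac1{pd}\to0. \tag{A.14}$$

Write $S^\pm=S_{p^\pm,d^\pm}$, $\hat S=\hat S_{p,d}$ and $N=N_{d^+}\le N_d$. By (D2), $N\le c\|\cdot\|_2$ on $S^+$. Put

$$r=m-m_{p^+,d^+},\qquad\bar r=m-m_{8K_n,8K_n},\qquad W_n=\|\varepsilon\|_n^2+D(\bar r,\bar r).$$

Then $W_n$ does not depend on $\rho$, $p$ or $d$. It tends to $\sigma^2$ in probability, because $E|D(\bar r,\bar r)|\le2b(8K_n,8K_n)\to0$.

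*Step 2: stochastic bounds.* Both norms of $\Delta_d$ are nondecreasing in $d$, since lowering $d$ multiplies $\Delta_d$ on both sides by a contraction. Moreover, $\Delta_d$ is distributed as $D^\otimes(x,x)$ with $p=1$. Lemma A.2(ii) therefore gives $\delta\le\|\Delta_{K_n}\|_{\mathcal L}=o_P(1)$. Lemmas A.1 and A.2(i) give

$$E\max_{2^i\le d<2^{i+1}}\frac nd\,\lambda_d\|\Delta_d\|_{\mathcal S}^2\le c\,2^i\lambda_{2^i},$$

which is summable in $i$ because $\operatorname{tr}C<\infty$. Hence

$$\delta=o_P(1),\qquad p\lambda_d\|\Delta_d\|_{\mathcal S}^2=o_P(V), \tag{A.15}$$

and Lemma A.4 applies with probability tending to one.

Let $\|Z\|_S=\sup\{Z(g)\colon g\in S,\ \|g\|_2\le1\}$. For $g,\tilde g\in\mathcal F_{p^+}$,

$$|D(g,\tilde g)|\le o_P(1)N(g)N(\tilde g),\qquad|D(r,g)|\le o_P(1)\|r\|_2N(g), \tag{A.16}$$

$$D(r,r)=D(\bar r,\bar r)+o_P(\|r\|_2^2),\qquad Z(r)=o_P(\sqrt V\,\|r\|_2), \tag{A.17}$$

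$$|Z(g)|\le O_P(\sqrt V)\,N(g),\qquad\|Z\|_{S^\pm}^2=(1+o_P(1))\,\sigma^2p^\pm d^\pm/n. \tag{A.18}$$

Each of these follows from Markov's inequality and a union bound over $\mathcal G_n$, using (A.14) and $K_n=O(n^a)$. The required moment bounds are as follows.

- For (A.16), use (A.2) with Lemmas A.1 and A.2.
- For (A.17), note that $r-\bar r\in\mathcal F_{8K_n}$ and $\|\bar r\|_2\le\|r\|_2$. Lemma A.1 gives $E\,D(r+\bar r,r-\bar r)^2\le c(K_n/n)\|r\|_2^4$. Also $E\,Z(r)^2\le\sigma^2\|r\|_2^2/n$, since the summands are martingale differences.
- For (A.18), apply Lemma A.3 twice at each grid pair $(p,d)$, with $\nu=pd$. First take $y=x$ and $P=I$, so that $Z(g)^2\le N_d(g)^2\chi/n$. Then take $P=\Pi_d$ and let $y$ be the vector of $pd$ lagged population scores, standardized to identity covariance. By (D2), $y$ is the image of $x$ under an operator of norm at most $\sqrt{1+\kappa}$, so $\Lambda(y)\le cpd$. In this case $\chi=n\|Z\|_{S_{p,d}}^2$ and $E\chi=pd\,E\|\Pi_d\varepsilon_0\|^2\sim\sigma^2pd$. In both cases $\operatorname{Var}(\chi/(pd))\le c(1/(pd)+p/n)$.

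*Step 3: the approximation error.* Put $e=m^*-(m^*)^Q$ with $Q=\Pi_{d''}$, and $h=m_{p^+,d^+}-(m^*)^Q\in S^+$. By (A.7) and (A.15), $N_d(e)^2=o_P(\hat R)$. Since $r$ is orthogonal to $S^+$,

$$m-m^*=r+h-e,\qquad\|r\|_2^2+\|h\|_2^2=\|m-(m^*)^Q\|_2^2=\hat b+o_P(\hat R). \tag{A.19}$$

In particular $b(p,d'')\le\hat b+o_P(\hat R)$. Applying (A.7) to the other pair of projections gives $\hat b^{1/2}\le(1+o_P(1))\,b(p,d')^{1/2}+o_P(\sqrt V)$. These two inequalities prove (A.13).

Combining (A.19) with (A.6), (A.16) and (A.17) gives, for $g\in\hat S$,

$$\|m-m^*\|_n^2=\hat b+D(\bar r,\bar r)+o_P(\hat R),\qquad|D(m-m^*,g)|\le o_P(\hat R^{1/2})\|g\|_2. \tag{A.20}$$

*Step 4: the noise on the random model.* By (A.6), each unit vector of $\hat S$ is within $N$-distance $o_P(1)$ of $S^+$. Likewise, each unit vector of $S^-$ is within $N$-distance $o_P(1)$ of $\hat S$. So (A.18) shows that $z=\|Z\|_{\hat S}$ lies between $\|Z\|_{S^-}-o_P(\sqrt V)$ and $\|Z\|_{S^+}+o_P(\sqrt V)$. Thus

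$$|z^2-V|\le(\eta+o_P(1))V. \tag{A.21}$$

For $g\in S^-$, put $\hat g=g^{\hat\Pi_d}\in\hat S$. Since $(r,g)_2=0$ and $(m-m^*,\hat g)_2=0$,

$$(h,g)_2=(m-m^*,g-\hat g)_2+(e,g)_2=o_P(\hat R^{1/2})\|g\|_2 .$$

The projection of $h$ onto $S^-$ therefore has norm $o_P(\hat R^{1/2})$. The rest of $h$ lies in $S^+\ominus S^-$, where the squared norm of $Z$ is $\|Z\|_{S^+}^2-\|Z\|_{S^-}^2\le(\eta+o_P(1))V$. By (A.17) and (A.18), $Z(r)$ and $Z(e)$ are $o_P(\hat R)$. Hence (A.19) gives

$$|Z(m-m^*)|\le(\sqrt\eta+o_P(1))\hat R. \tag{A.22}$$

*Step 5: loss and criterion.* The normal equations read

$$(\hat m-m^*,g)_n=Z(g)+D(m-m^*,g),\qquad g\in\hat S .$$

By (A.20), the functional on the right has norm $z+o_P(\hat R^{1/2})$ with respect to $\|\cdot\|_2$. By (A.6) and (A.16), $\|g\|_n=(1+o_P(1))\|g\|_2$ on $\hat S$. Therefore both $\|\hat m-m^*\|_n^2$ and $\|\hat m-m^*\|_2^2$ equal $z^2+o_P(\hat R)$. Pythagoras' theorem in the two inner products and (A.20) now give

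$$L_n=\hat b+z^2+o_P(\hat R),\qquad\|Y-\hat m\|_n^2=W_n+\hat b-z^2+2Z(m-m^*)+o_P(\hat R).$$

Next, $\sum_{\ell>d}\hat\lambda_\ell\le\operatorname{tr}[(I-\Pi_{d_n})\hat C]=o_P(1)$. By (A.1), $\operatorname{tr}\hat\Sigma_{p,d}=\sigma^2+o_P(1)+O_P(\hat R)$. Since $K_n/n\to0$, the penalty in (A.1) equals $2V+o_P(\hat R)$. With (A.21) and (A.22),

$$|L_n-\hat R|+|\mathrm{fFPE}-W_n-\hat R|\le(2\eta+2\sqrt\eta+o_P(1))\hat R .$$

Neither the left side nor $\hat R$ depends on $\rho$. Letting $\rho\downarrow1$ proves (A.12). ∎

### A.4 Proof of Theorem 3.1

It is first shown that bounded dimensions are not competitive. Fix $d_0$. Every fit $\hat m$ with $d\le d_0$ belongs to $\hat S_{K_n,d_0}$. Apply (A.2) and Lemmas A.1, A.2 and A.4 with $(p,d)=(K_n,d_0)$ and $\theta=1/2$. Uniformly over $g$ in this space, and with $Q=\Pi_{d_0''}$,

$$|D(g,g)|\le o_P(1)\|g\|_2^2,\qquad|D(Y,g)|+\|g-g^Q\|_2\le o_P(1)\|g\|_2 .$$

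The ergodic theorem gives $D(Y,Y)=o_P(1)$. Since $\|\hat m\|_n\le\|Y\|_n$, it follows that $\|\hat m\|_2=O_P(1)$ uniformly. By (I), $b_0=\inf_pb(p,d_0'')$ is positive, and $\|m-\hat m^Q\|_2^2\ge b_0$. Hence, uniformly over the candidates with $d\le d_0$,

$$L_n\ge b_0-o_P(1),\qquad\mathrm{fFPE}\ge\|Y-\hat m\|_n^2=\sigma^2+L_n+o_P(1)\ge\sigma^2+b_0-o_P(1).$$

At $p=d=\lfloor\sqrt{K_n}\rfloor$, Lemmas A.5 and 3.1 give $L_n=o_P(1)$ and $\mathrm{fFPE}=\sigma^2+o_P(1)$. Let $(\tilde p,\tilde d)$ minimize $L_n$ over $\mathcal M_n$. Then $\hat d$ and $\tilde d$ both tend to infinity in probability. So there are nonrandom $d_n\to\infty$ with $P(\min(\hat d,\tilde d)\ge d_n)\to1$.

On this event, insert (A.12) in the inequality $\mathrm{fFPE}(\hat p,\hat d)\le\mathrm{fFPE}(\tilde p,\tilde d)$. The term $W_n$ cancels, leaving $\hat R(\hat p,\hat d)\le(1+o_P(1))\hat R(\tilde p,\tilde d)$. The first part of (A.12) now gives (3.1).

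By (A.12) and (A.13), $L_n(\hat p,\hat d)\ge(\rho^{-1}-o_P(1))R_n^*$ for every $\rho\in(1,2]$. This is the lower bound in (3.2).

For the upper bound, let $(p^\circ,d^\circ)$ minimize $R_n$ subject to $pd\le K_n/2$. The minimum tends to zero, so (I) forces $d^\circ\to\infty$. With $d=\lfloor\rho d^\circ\rfloor$ one has $(p^\circ,d)\in\mathcal M_n$ and $\lceil d/\rho\rceil=d^\circ$. Lemma A.5 gives $L_n(p^\circ,d)\le(\rho+o_P(1))R_n(p^\circ,d^\circ)$. Use (3.1) and let $\rho\downarrow1$.

Finally, an unrestricted minimizer of $R_n$ satisfies $\sigma^2pd\le nR_n^*$. If $R_n^*=o(K_n/n)$, it eventually has $pd\le K_n/2$, and the two minima in (3.2) coincide. ∎

### A.5 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Every predictor with values in the range of $\Pi_d$ incurs the error $E\|(I-\Pi_d)m_0\|^2=\sum_{\ell>d}\mu_\ell$ outside that range. For $G_j=\Psi_j$, the error inside the range is

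$$\Pi_d\Big(\sum_{j\le p}\Psi_j(I-\Pi_d)Y_{-j}+\sum_{j>p}\Psi_jY_{-j}\Big).$$

Apply Minkowski's inequality. ∎

*Proof of Lemma 3.2.* (a) Let $G_j$ be operators or linear functionals with summable norms. By Parseval's identity, $E\|\sum_jG_jY_{-j}\|^2$ lies between $c_1$ and $c_2$ times $\sum_j\|G_jC^{1/2}\|_{\mathcal S}^2$. This gives (D2). It also gives $b(p,d)\ge c_1\sum_{j>p}\|\Psi_jC^{1/2}\|_{\mathcal S}^2$, and hence (D3). The spectral density in (D1) is at most $c_2p\sum_j\|C^{1/2}u_j\|^2$, which is at most $(c_2/c_1)p$ times the variance.

For the second statement, use the recursion $A_j\Sigma^{1/2}=\sum_{i=1}^j\Psi_iA_{j-i}\Sigma^{1/2}$ with $A_0=I$. It shows that $\sum_jA_j\Sigma^{1/2}z^j=\Sigma^{1/2}\Theta(z)^{-1}$. So $F(\omega)$ lies between two fixed positive multiples of $\Sigma$, and so does its average $C$.

(b) Conditions (M) and (D3) are immediate, and (I) holds because $\Psi C\Psi^*$ has infinite rank. Let $\mathcal W$ be the first-order Sobolev space on $[0,1]$. Both $\Psi$ and $\Psi^*$ map $H$ boundedly into $\mathcal W$. Their singular values are thus $O(1/\ell)$, and those of $\Psi C\Psi^*$ are $o(\ell^{-2})$. Since $C=\Sigma+\Psi C\Psi^*$, Weyl's inequalities give $\lambda_\ell\sim(\pi\ell)^{-2}$. This implies (E).

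The same identity shows that the range of $C^{1/2}$ is the sum of the ranges of $\Sigma^{1/2}$ and $\Psi C^{1/2}$. It lies between $\{f\in\mathcal W\colon f(0)=0\}$ and $\mathcal W$, so it is closed in $\mathcal W$. As $C^{1/2}$ has dense range in $H$, its range also contains that of $\Psi$. By the closed graph theorem, $C^{-1/2}\Psi$ and $C^{1/2}\colon H\to\mathcal W$ are bounded. In particular, $\|\Psi^{*j}u\|\le c\beta^j\|C^{1/2}u\|$ for some $\beta<1$ and all $j\ge1$.

Let $\xi$ be a bounded linear functional of finitely many $Y_k$ with $k\ge j$. Its conditional expectation given the past up to time $j$ has the form $\langle u,Y_j\rangle$, with $\|C^{1/2}u\|^2\le E\xi^2$. Given the past up to time $0$, it is $\langle\Psi^{*j}u,Y_0\rangle$. The series in (D1) thus has autocorrelation at most $c\beta^j$ in absolute value at lag $p-1+j$. Summing over all lags proves (D1).

For (D2), let $u$ be a unit vector in the complex span of $v_1,\dots,v_d$, so that $\|u\|_{\mathcal W}\le c\lambda_d^{-1/2}$. Let $w$ solve $w=u+e^{i\omega}\Psi^*w$. Then $1/c\le\|w\|\le c$ and $\|w\|_{\mathcal W}\le c\lambda_d^{-1/2}$. With $f(s)=\int_s^1w(t)\,dt$, one has $\langle F(\omega)u,u\rangle=\langle\Sigma w,w\rangle=\|f\|^2$. The interpolation inequality $\|f'\|^2\le c\|f\|(\|f\|+\|f''\|)$ yields $\|f\|^2\ge\lambda_d/c$. Parseval's identity now gives (D2). ∎
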